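# Leak-Free Projection of Loop-Free MSC Workflows with Three or More Lifelines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection of Bollig, Függer and Nowak turns a global agent workflow into deadlock-free local programs by broadcasting branch decisions. An agent thereby learns decisions that its own part of the message sequence chart (MSC) would not reveal. We ask whether this can be avoided. Our agents follow their programs, do not collude, have private coins but no clocks, and exchange control messages over dedicated private FIFO channels. We prove that, with at least three lifelines, every loop-free workflow has an implementation in which the distribution of each agent's view is determined exactly by its own local word. This includes workflows for which no implementation in rounds has that property. Two lifelines do not suffice. The construction uses a non-elementary number of messages. For workflows with loops on $K\ge2$ lifelines, the optimal worst-case leakage is exactly $1/K$ in total variation distance. For $K\ge3$, it is undecidable whether such a workflow has a leak-free implementation.

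## 1 Introduction

The workflow language of Bollig, Függer and Nowak [1] describes how LLM agents, tools and humans cooperate. Every conditional and loop has an owner, who evaluates its guard locally. A run is an MSC with one word per lifeline, and a decision is recorded only in the word of its owner. A workflow thus specifies what each participant gets to see.

The projected programs show more, because the owner announces its decision to every lifeline occurring in either branch. The correctness theorem of [1] erases these announcements, but a curious participant can keep them. This matters when the lifelines belong to different organizations. We therefore ask: *can a workflow be projected so that each lifeline learns its own word and nothing else?*

Secure multiparty computation does not answer this question. It hides the contents of messages, whereas a workflow also has a secret order of events. A guard may be evaluated only when the workflow asks for it, and the moment of the request can reveal what others have decided. Even without a clock, a lifeline can measure time by counting messages.

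**Contributions.** We consider lifelines that are curious but follow their programs, act alone, and have no clocks. Control messages use their own private channels. Let $K$ be the number of lifelines.

1. For $K\ge3$, every loop-free workflow has a perfectly leak-free implementation. It needs no trusted party, additional lifeline or cryptographic assumption. For $K=2$ this fails (Theorem 1).
2. With loops, leakage $1/K$ is always achievable, and one fixed workflow admits nothing better (Theorem 2).
3. With loops and $K\ge3$, leak-free implementability is undecidable (Theorem 3).

The main ingredient of Theorem 1 is a scheduler that executes any interleaving, revealed one step at a time, while each lifeline sees a communication pattern with a fixed distribution. The scheduler has non-elementary cost, so the theorem settles existence and is not a practical compiler.

**Related work.** Ben-Or, Goldwasser and Wigderson [2] and Chaum, Crépeau and Damgård [3] showed that three or more parties can compute any finite function privately against one curious party. Two parties cannot [2,4]. Over infinite domains, there are obstructions for any number of parties [5]. In these results the inputs are available from the start.

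Closest to our question is the work of Jakobsen, Sørensen and Conitzer [6] on the timing of extensive-form games. They show that some games with perfect recall necessarily leak information to players who have a clock. The leak can be made arbitrarily small, at a cost that may be a tower of exponentials. Their result leaves a positive error, which cannot be removed in their model. We remove it for message passing without clocks, although the participants can count messages and no referee exists. We use their approximately indistinguishable sequences (Lemma 3) and, to hide message contents, a variant of one-time truth tables [7].

Information-flow disciplines for multiparty sessions [8] check a given protocol against security levels. Recent work compares correctness notions for projection [9] and adds parallel regions to the workflow language [10]. We know of no earlier result on the existence of leak-free projections.

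**Outline.** Section 2 gives two examples. Sections 3 and 4 define workflows, implementations and leakage. Section 5 treats loop-free workflows, and Section 6 treats loops. Section 7 concludes. The appendix contains all proofs.

## 2 Introductory Examples

In Listing 1, two reviewers vote in secret. If the votes agree, $X$ is asked to sign first, and otherwise $Y$ is. The second reviewer is asked only if the first one signs.

*Listing 1. A workflow with a secret order of events.*
```
Sign(U,V) = if ok@U then { if ok@V then ε else ε } else ε

if a@X then { if b@Y then Sign(X,Y) else Sign(Y,X) }
       else { if b@Y then Sign(Y,X) else Sign(X,Y) }
```

Consider the four runs in which both sign. Each local word consists of that reviewer's vote and signature, so neither should learn the other's vote. The projection of [1] reveals both votes.

Every implementation in rounds leaks as well, however many helpers it uses. Suppose that lifelines know the round number and that a message takes at least one round. If nothing leaks, the round $t$ in which $X$ signs has a law depending only on $a$. Write $e_X(a)$ for the expectation of $2^{-t}$, and define $e_Y(b)$ likewise. The second signature must wait for the first, so

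$$e_X(\top)>e_Y(\top)>e_X(\bot)>e_Y(\bot)>e_X(\top).$$

This contradiction is the obstruction of [6].

FIFO channels offer a way around it. When $X$ sends a request and receives a reply, it cannot tell whether the reply was already waiting. Its message count may therefore be unrelated to the progress of the other lifeline. We will use runs with misleading counts to cancel the bias of the other runs exactly.

*Listing 2. A workflow $W$ with loops.*
```
Ping = while more@Y do { if ok@X then act Y: f else act Y: g } exit ε

if join@X then Ping else { while more@Y do { act Y: g } exit ε }
```

Loops create a different difficulty. In Listing 2, if $X$ joins, then $Y$ needs a message in every iteration. If $X$ stays out, it must not learn the number of iterations. When all answers are negative, $Y$ must not learn which case applies. Theorem 2 quantifies this conflict.

## 3 Global Workflows

### 3.1 Syntax

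Fix a set $\mathscr L$ of $K$ lifelines. We use the well-typed workflows of [1]:

$$\begin{aligned}P::={}&\varepsilon\mid \mathtt{msg}\ A(\vec x)\to B(\vec y)\mid \mathtt{act}\ A:\vec y=f(\vec x)\mid P;P\\ &\mid\mathtt{if}\ c@A\ \mathtt{then}\ P\ \mathtt{else}\ P\mid \mathtt{while}\ c@A\ \mathtt{do}\ P\ \mathtt{exit}\ P.\end{aligned}$$

A workflow is *loop-free* if it contains no `while`. It need not mention every lifeline of $\mathscr L$.

### 3.2 Semantics

A run is a tuple $(w_X)_{X\in\mathscr L}$ of local words. A message appends a send letter and a receive letter to the words of its endpoints. An action appends one letter. A guard evaluation appends to its owner's word a choice letter, which records the kind of construct, the guard and the outcome. As in [1], letters do not record the runtime values of variables. Our subject is the leakage of control flow.

**Definition 1 (Inputs).** An *input* $\omega$ gives each lifeline an infinite sequence over $\{\top,\bot\}$ with finitely many entries $\top$. Execute $P$ sequentially, answering the $i$th guard evaluation of $X$ by the $i$th entry of its sequence. The resulting MSC is $P(\omega)$, with local words $P(\omega)_X$.

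The execution terminates because every loop iteration consumes an entry $\top$. The MSCs $P(\omega)$ are exactly those of the semantics $\llbracket P\rrbracket$ of [1].

We regard the execution as a sequence of *instructions*. Each is a send, a receive, an action or a guard evaluation at one lifeline. The outcomes so far determine the next instruction and its lifeline.

## 4 Distributed Programs and Leakage

**Definition 2 (Local Programs).** The *view* of a lifeline is the sequence of its operations so far, with their results. A *local program* maps each view to one of these operations:

- execute an instruction, where guard outcomes come from the input;
- send a finite control message to a named lifeline;
- wait for the next control message from a named lifeline;
- draw a uniformly random element of a finite set;
- stop.

Every ordered pair of lifelines has one FIFO channel for user messages and another for control messages. In [1], the two kinds share a queue. Our proof of Theorem 1 uses their separation.

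As in [1], a program has no clock and cannot test whether a channel is empty. Once the input and coins are fixed, the programs form a Kahn network [11]. All fair schedulers then produce the same views.

**Definition 3 (Implementation).** A tuple of local programs *implements* $P$ if, for every input $\omega$ and with probability one, all programs stop, all channels are then empty, and the executed instructions form $P(\omega)$.

Any finite partial execution uses finitely many outcomes and coins, so it has positive probability under some input. It therefore extends to a complete execution. Thus Definition 3 gives both guarantees of [1], namely correspondence after erasure and deadlock-freedom.

**Definition 4 (Leakage).** The *leakage to $X$*, written $\mathrm{leak}_X$, is the supremum of the total variation distance between the laws of the final view of $X$ under $\omega$ and under $\omega'$, over all inputs with $P(\omega)_X=P(\omega')_X$. An implementation is *leak-free* if $\mathrm{leak}_X=0$ for every $X$.

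**Lemma 1 (Causality).** Consider an execution of an implementation on $\omega$. Let $e$ be the $i$th instruction executed by $X$, and let $d\ne e$ be a guard evaluation. Obtain $\omega'$ by flipping the outcome of $d$. If the first $i$ letters of $P(\omega)_X$ are not a prefix of $P(\omega')_X$, then $d$ causally precedes $e$.

## 5 From Loop-Free Workflows to Leak-Free Programs

We first reduce the problem to the design of communication patterns. We then construct the patterns and state the main result.

### 5.1 Directors

For a loop-free workflow, let $n\ge1$ bound the lengths of all local words. Pad every sequential execution at its end with skip instructions, in a fixed order, until each lifeline has $n$ instructions. A *schedule* is a word $\sigma\in\mathscr L^{Kn}$ containing each lifeline $n$ times.

A director is an imaginary controller that learns the schedule gradually and tells the lifelines when to communicate.

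**Definition 5 (Director).** A *director* consists of an integer $T\ge1$, a random seed $r$ with finite support and rational probabilities, sets of *contacts* $O_X(r)\subseteq\mathscr L\setminus\{X\}$, and a *play* for each $r$ and $\sigma$.

A play is a finite sequence of *slots* $(X,\bullet)$, sends $(X,!Y)$ and receives $(X,?Y)$, where $Y\in O_X(r)$. Such a send or receive is *live* if also $X\in O_Y(r)$, and *void* otherwise. We require:

1. For $Y\in O_X(r)$, each of $(X,!Y)$ and $(X,?Y)$ occurs exactly $T$ times. The lifelines of the slots spell $\sigma$.
2. Live steps occur in adjacent pairs $(X,!Y)(Y,?X)$. Any other two adjacent steps belong to the same lifeline.
3. Every slot is directly followed by a live send. After a live send $(X,!Y)$, the next step of $X$, if any, is $(X,?Y)$. The first step of each lifeline depends only on $r$.
4. The play up to and including the send after the $\ell$th slot depends only on $r$ and $\sigma_1\cdots\sigma_\ell$.

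The *pattern* of $X$ is its subsequence of the play. The director is *oblivious* if the law of each pattern is the same for all $\sigma$.

Live messages pass a single token. A void receive will consume a message queued in advance, and a void send will be read only at the end.

**Lemma 2 (Sealing).** Let $K\ge3$, and suppose that an oblivious director exists for $n$. Then every loop-free workflow whose local words have length at most $n$ has a leak-free implementation with a bounded number of operations. It can be computed from the workflow and the director.

### 5.2 An Oblivious Director

We start from approximate timing. Write $[T]=\{1,\dots,T\}$, and write $t_I$ for the subsequence of $t$ with indices in $I$.

**Lemma 3 (Indistinguishable Subsequences, cf. [6]).** For every $N\ge1$ and $\eta>0$, there is a random integer sequence $1\le t_1<\dots<t_N$, with finite support and rational probabilities, such that the laws of $t_I$ and $t_{I'}$ have total variation distance at most $\eta$ whenever $|I|=|I'|$.

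Let $K\ge3$, let $R$ be the number of schedules, and put

$$h=Kn+1,\qquad N=(2n+1)h,\qquad \delta=\frac1{(K-1)R-1}.$$

Take $t$ from Lemma 3 with $\eta=\delta2^{-N}$, and let $T$ exceed every possible value of $t_N$. The pointwise maximum of the laws of all $t_I$ with $|I|=n$ has mass at most $1+2^N\eta$. By increasing it if necessary, we obtain a rational function $g$ on increasing $n$-tuples in $[T]$ with

$$\sum_xg(x)=1+\delta,\qquad g(x)\ge\Pr[t_I=x]\quad\text{for all }x\text{ and }|I|=n.\tag{1}$$

**Roles.** To *call* $Z$ is to perform $!Z$ and then $?Z$. Each lifeline follows one of two kinds of pattern.

- A *server* $(Y,D,x)$ has a parent $Y$, a set $D$ of other lifelines as callees, and ticks $x_1<\dots<x_n$ in $[T]$. Its contacts are $\{Y\}\cup D$. For $j=1,\dots,T$, it receives from $Y$, calls the members of $D$ in a fixed order, performs a slot if $j$ occurs in $x$, and sends to $Y$.
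- A *root* $(B,C,u,\tau)$ has contacts $B$ and $C$, a *script* $u$, and ticks $\tau_1<\dots<\tau_{2n}<T$. A script interleaves $n$ symbols $\bullet$ with numbers $x_1<\dots<x_n$ in $[T]$. The root calls $B$ exactly $T$ times. Directly after call number $\tau_b$, it handles the $b$th symbol of $u$. For $\bullet$ it performs a slot. For $x_i$ it calls $C$ exactly $x_i-x_{i-1}$ times, where $x_0=0$. At the very end it calls $C$ another $T-x_n$ times.

The *shape* of a script is the set of positions of its symbols $\bullet$.

**Modes.** A *mode* is an ordered triple $(A,B,C)$ of distinct lifelines, marked *real* or *void*. The director selects a mode with probability proportional to its weight and assigns roles by Table 1. Independently it draws $t$ and sets $\tau_b=t_{bh}$.

*Table 1. Roles in the two modes for $(A,B,C)$.*

| Lifeline | Real mode, weight $1$ | Void mode, weight $R-1$ |
|---|---|---|
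| $A$ | root $(B,C,u,\tau)$ with the true script | root $(B,C,u,\tau)$ with $u$ drawn from $\psi^\sigma_{C,A}$ |
| $B$ | timed server, parent $A$, callees $\mathscr L\setminus\{A,B,C\}$ | timed server, parent $A$, callees $\mathscr L\setminus\{A,B\}$ |
| $C$ | server $(A,D,x)$ with $(D,x)$ drawn from $\varphi^\sigma_{C,A}$ | timed server, parent $B$, no callees |
| others | timed server, parent $B$, no callees | timed server, parent $B$, no callees |

The *true script* is obtained from $\sigma$ by deleting all letters except $A$ and $C$, replacing each $A$ by $\bullet$, and replacing the $i$th $C$ by that server's tick $x_i$. The draws from $\varphi$ and $\psi$, defined below, are independent of $t$.

If position $\ell$ of $\sigma$ belongs to a *timed* server, its slot receives the tick

$$t_{bh+\ell}.\tag{2}$$

In a real mode, $b$ is the number of letters $A$ and $C$ before position $\ell$. In a void mode, let $i$ be the number of letters $A$ before position $\ell$. Then $b$ is the position of the $i$th $\bullet$ in $u$, or $0$ if $i=0$.

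**Compensating laws.** We define these in three steps, which avoids circularity.

First, we prescribe the shape of $u$ in a void mode. It is distributed as the shape of the true script of a uniformly random schedule $\sigma'\ne\sigma$. By (2), this fixes the law $\lambda^\sigma_{\mu,Z}$ of the ticks of every timed server $Z$ in every mode $\mu$. Each such law is a mixture of laws of sequences $t_I$, so it is at most $g$.

Second, for distinct $Z$ and $Y$, put

$$\varphi^\sigma_{Z,Y}(D,x)=\frac1{K-2}\sum_\mu \mathrm{weight}(\mu)\,\bigl(g(x)-\lambda^\sigma_{\mu,Z}(x)\bigr).\tag{3}$$

The sum ranges over the modes in which $Z$ is a timed server with parent $Y$ and callees $D$.

Third, let $\kappa^\sigma_{C,A}$ be the law of the true script when $(D,x)$ is drawn from $\varphi^\sigma_{C,A}$. Put

$$\psi^\sigma_{C,A}=\frac1{R-1}\sum_{\sigma'\ne\sigma}\kappa^{\sigma'}_{C,A}.\tag{4}$$

This law has the shape distribution prescribed in the first step.

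### 5.3 Correctness

**Theorem 1 (Leak-Free Projection).** In the model of Section 4, the following hold.

1. If $K\ge3$, every loop-free workflow has a leak-free implementation. It performs a bounded number of operations and can be computed from the workflow.
2. If $K=2$, some loop-free workflow has no leak-free implementation.

Item 2 is the classical obstruction for conjunction [2,4]. Item 1 follows from Lemma 2 and the next lemma.

**Lemma 4 (Compensation).** For $K\ge3$, equations (3) and (4) define probability laws. They can be sampled so that Section 5.2 yields an oblivious director.

The two kinds of mode repair each other. A timed server has a small bias. It is cancelled in the real modes, where the same lifeline plays $C$ and is shown exactly the missing patterns. This repair reveals a great deal to the root, which sees the true script. The root's bias is cancelled in the void modes, where its calls to $C$ have no effect and it is shown false scripts. The void modes need a large weight, but they add only small biases at timed servers. The choice of $\delta$ closes the cycle.

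## 6 Workflows with Loops

A simple implementation of any workflow elects one lifeline at random and lets it coordinate the entire run. With loops, this is optimal in the worst case.

**Theorem 2 (Exact Worst-Case Leakage).** Let $K\ge2$.

1. For every workflow and every rational probability vector $(p_X)_{X\in\mathscr L}$, there is an implementation with $\mathrm{leak}_X\le p_X$ for all $X$.
2. Every implementation of the workflow $W$ of Listing 2 satisfies $\sum_{X\in\mathscr L}\mathrm{leak}_X\ge1$.

Consequently, the least bound on $\max_X\mathrm{leak}_X$ achievable for all workflows is $1/K$.

The lower bound allows the other $K-2$ lifelines to help. It uses only message counts, so encryption does not avoid it.

Particular workflows with loops can still be leak-free, but no compiler recognizes exactly those.

**Theorem 3 (Undecidability).** Fix $K\ge3$. No algorithm accepts all workflows that have a deterministic finite-state leak-free implementation and rejects all workflows for which the infimum of $\max_X\mathrm{leak}_X$ over all implementations is positive. In particular, leak-free implementability is undecidable.

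## 7 Conclusion

For curious, non-colluding lifelines without clocks and with dedicated control channels, three lifelines suffice to project every loop-free workflow without leaks. With loops, the optimal worst-case leakage is $1/K$.

Our construction inherits a tower of exponentials from Lemma 3. We do not know whether that cost is necessary, since the lower bound of [6] assumes a common clock. Perfect privacy against coalitions also remains open, as does the case where user and control messages share a queue.

## A Proofs

### A.1 Proof of Lemma 1 (Causality)

Suppose that $d$ is outside the causal past of $e$. That past, including $e$, is then also a partial execution on $\omega'$ with the same coins. It has positive probability, and in it $X$ produces the first $i$ letters of $P(\omega)_X$. By Definition 3, these letters form a prefix of $P(\omega')_X$. ∎

### A.2 Proof of Lemma 2 (Sealing)

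We first assume a dealer who distributes private data before the run, without knowing the input. An input determines a padded sequential execution and hence a schedule. Its $\ell$th instruction will be executed in the $\ell$th slot. We assign the outcome $\bot$ to every instruction other than a guard evaluation.

**What a live message determines.** The *source* of a step of $X$ is the last live message that $X$ receives strictly before that step. If there is none, the source is *start*.

*Claim.* Let $m$ be a live message to $X$, and let $s$ list the outcomes of all slots before $m$. Then $r$ and $s$ determine the play up to $m$ and all steps of $X$ with source $m$, including the instruction of any slot among them. The steps with source start, and their instructions, are determined by $r$.

Let $|s|=\ell$. If $\ell=Kn$, the whole play is determined. Otherwise $s$ determines $\sigma_1\cdots\sigma_{\ell+1}$ and instruction $\ell+1$. By condition 2 of Definition 5, the steps after the receipt of $m$ belong to $X$ up to its next live send. By condition 3, that send occurs no later than directly after slot $\ell+1$. Condition 4 therefore determines the play up to that send.

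The only other step with source $m$ is the next step of $X$. Its existence and value are determined by conditions 1 and 3. For the lifeline that opens the play, the same argument applies to start with $\ell=0$. Every other lifeline begins with a live receive, which is determined by condition 3. This proves the claim.

**Commands and shares.** There will be one control message $m=(X,Y,j)$ from $X$ to $Y$ for all $X\ne Y$ and $j\in[T]$. Whether $m$ is live depends only on $r$.

Embed the outcome sequences of length at most $Kn$ in a finite cyclic group $S$. The dealer draws $r$ and an independent uniform mask $\rho_m\in S$ for each $m$. The *command* $c_{X,i}$ for the $i$th step of $X$ is:

- the instruction, if the step is a slot;
- $?Y$, if it is a receive from $Y$;
- $(!Y,s+\rho_m)$, if it sends $m$ to $Y$, where $s$ lists the outcomes before the source of the step (none for start).

Embed all possible commands in a finite cyclic group $G$, and let $L=2TK+n$. The dealer draws independent uniform vectors $v_X\in G^L$ for the lifelines and $v_m\in G^L$ for the messages.

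We define an initial *share* $d_X$ and a share $d_m$ for each message to $X$. They equal $v_X$ and $v_m$, with one exception for each step $i$ of $X$. Coordinate $i$ of the share belonging to the source of that step, which is $d_X$ for start, is set so that

$$d_X[i]+\sum_{m\text{ received by }X\text{ before step }i}d_m[i]=c_{X,i}.\tag{5}$$

Fix the dealer's randomness. By the claim, $d_X$ does not depend on the input. For live $m$, the share $d_m$ is a function of the outcomes before $m$. For every other message, $d_m=v_m$.

**Tables.** Let $J=S\times\{\top,\bot,\varepsilon\}$. For live $m$, define $F_m:J\to G^L$ as follows. The value $F_m(s+\rho_m,o)$ is the share $d_m$ for the outcome sequence $so$, if that sequence can precede $m$. All remaining values are $0$. For any other message, let $F_m$ be constantly $v_m$.

For each $m$, the dealer draws a uniform permutation $\pi_m$ of $J$ and a uniform function $p_m:J\to G^L$. The receiver gets $p_m$. The sender gets the table

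$$a\longmapsto\bigl(\pi_m(a),\ F_m(a)+p_m(\pi_m(a))\bigr)\qquad(a\in J).$$

From the entry at $a$, the receiver can decode $F_m(a)$. Each lifeline $X$ also gets $O_X(r)$ and $d_X$.

**The program of $X$.**

1. For every other lifeline $Y\notin O_X(r)$, send all $T$ messages to $Y$, using the entries at $(0,\varepsilon)$.
2. Set a register to $d_X$. For $i=1,\dots,2T|O_X(r)|+n$, execute the command in coordinate $i$ of the register. On a receive, decode the message and add the result to the register. On a command $(!Y,z)$, send the entry at $(z,o)$ of the next table for $Y$. Here $o$ is the outcome of the preceding step if that step was a slot, and $\varepsilon$ otherwise.
3. Receive $T$ messages from every other lifeline outside $O_X(r)$, and stop.

**Correctness.** Schedule all first phases, then the steps in the order of the play, and then all third phases. A void receive consumes a message sent in a first phase. A live receive consumes the message just sent. By induction along the play, each received message decodes to its share, and (5) supplies the right command.

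Slots occur in program order, so user receives succeed and the instructions form $P(\omega)$. The third phases empty the remaining channels. By Kahn determinacy, every fair scheduler gives the same views.

**Privacy.** Fix $\omega$ and $r$, and consider the view of $X$.

An outgoing table consists of a uniform permutation and of values masked by pads that $X$ never sees. These tables are therefore uniform, independent of each other, and independent of everything else that $X$ is given or receives. For an incoming message $m$, the pad table and the received pointer are uniform and independent, because $X$ does not know $\pi_m$. Together with $d_m$, they determine the ciphertext. Hence the view can be simulated from the commands and shares of $X$ and its own outcomes.

The commands consist of the pattern, the instructions of $X$, and one element $s+\rho_m$ per send. These elements are independent and uniform. Given the commands, the shares are uniform subject to (5), and the pattern determines which shares occur in each equation.

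The law of the view given $(\omega,r)$ thus depends only on the pattern of $X$ and on $P(\omega)_X$. Averaging over $r$ and using obliviousness gives $\mathrm{leak}_X=0$.

**Removing the dealer.** We use the following theorem [2]. For $K\ge3$ parties with private channels and any function $f=(f_X)_X$ of finite inputs $z=(z_X)_X$, there is a protocol with a fixed finite communication pattern in which each $X$ obtains $f_X(z)$, and the law of its view depends only on $(z_X,f_X(z))$. Such a protocol runs unchanged over FIFO channels with blocking receives.

The dealer's randomness is a function of a uniform element of some $\mathbb Z_q$. Each $X$ draws $z_X\in\mathbb Z_q$ uniformly. Before the first phase, the lifelines compute the dealer's outputs for the element $\sum_Xz_X$.

This sum is independent of each single $z_X$. Given the output of $X$, its view of the setup is therefore independent of the dealer's randomness. The setup does not involve $\omega$, and the rest of the run is a function of $\omega$ and the dealer's randomness. So the setup adds no leakage. ∎

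### A.3 Proof of Lemma 3 (Indistinguishable Subsequences)

We include a proof for completeness. For $N=1$, take $t_1=1$. For $N>1$, let $a_1<\dots<a_{N-1}$ satisfy the lemma with $\eta/2$. Let $a^*$ be the largest possible value of $a_{N-1}$, and choose an integer $q\ge\max(2,8N/\eta)$.

Given $a$, independently draw $t_1$ uniformly from $[q^{a^*+1}]$ and $\gamma_i$ uniformly from $[q^{a_i}]$. Put $t_{i+1}=t_i+\gamma_i$.

For $I=\{i_1<\dots<i_k\}$, encode $t_I$ by its first entry and its consecutive differences. These are sums over disjoint sets of the variables just drawn. Their dominant summands are $t_1,\gamma_{i_2-1},\dots,\gamma_{i_k-1}$. If a dominant summand is uniform on $[q^e]$, the other summands total at most $2q^{e-1}$. Dropping them changes the law of that sum by at most $2/q$.

The encoded sequence is therefore within $2N/q\le\eta/4$ of $(t_1,\gamma_{i_2-1},\dots,\gamma_{i_k-1})$. This tuple arises from $(a_{i_2-1},\dots,a_{i_k-1})$ by a randomization that does not depend on $I$. Two index sets of size $k$ thus give distance at most $\eta/4+\eta/2+\eta/4$. ∎

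### A.4 Proof of Lemma 4 (Compensation)

**Normalization.** By (1), the function (3) is nonnegative. We compute the total weight of the modes in which $Z$ is a timed server with parent $Y$.

The modes with $(A,B)=(Y,Z)$ contribute $(K-2)R$. Among those with $B=Y$, the void modes contribute $(K-2)^2(R-1)$, and the real modes contribute $(K-2)(K-3)$. The total is

$$(K-2)\bigl((K-1)R-1\bigr)=(K-2)/\delta.$$

Each difference $g-\lambda^\sigma_{\mu,Z}$ has mass $\delta$. Hence $\varphi^\sigma_{Z,Y}$ is a probability law, and so are $\kappa^\sigma_{C,A}$ and $\psi^\sigma_{C,A}$. All their values are rational.

**Online sampling.** Consider a family of measures on tuples $(y_0,\dots,y_{n+1})$, indexed by schedules. Call it *$Z$-causal* if, for each $i\le n$, the marginal of $(y_0,\dots,y_i)$ depends only on the prefix of the schedule ending with its $i$th letter $Z$. For $i=0$, this prefix is empty. Constant families are $Z$-causal, and so are linear combinations of $Z$-causal families.

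For a server, take $y_0=D$ and $y_i=x_i$, and leave $y_{n+1}$ empty. For a script, leave $y_0$ empty and cut the script after each $\bullet$. Cut shapes in the same way. We check the families in the order of their definition.

- The shape of the true script is $A$-causal. The prescribed void shape law is a multiple of a constant family minus this one, so it is $A$-causal too.
- By (2), the first $i$ ticks of a timed server $Z$ depend on $t$ and on the schedule up to the $i$th $Z$. In a void mode, they also depend on the positions of the first $j$ symbols $\bullet$, where $j$ counts the letters $A$ in that prefix. By the previous item, the prefix determines the law of these positions. Thus $\lambda^\sigma_{\mu,Z}$ is $Z$-causal, and by (3) so is $\varphi^\sigma_{Z,Y}$.
- The true script up to its $i$th $\bullet$ contains only ticks for letters $C$ that precede the $i$th $A$. Hence $\kappa^\sigma_{C,A}$ is $A$-causal. So is $\psi^\sigma_{C,A}$, because $(R-1)\psi^\sigma_{C,A}=\sum_{\sigma'}\kappa^{\sigma'}_{C,A}-\kappa^\sigma_{C,A}$.

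For a $Z$-causal family of probability laws, the conditional law of $y_i$ given the earlier components is known once the $i$th $Z$ is revealed. The director draws $y_0$ at the start, $y_i$ at that moment, and $y_{n+1}$ at the end. The seed contains the mode, the sequence $t$, and an independent sample of each of these finitely many conditional laws. The contacts then depend only on the seed.

**The play.** The live links are exactly those between a server and its parent. There are two other kinds of contact to check. In a void mode, $C$ is a contact of $A$, but the only contact of $C$ is $B$. In a real mode, the callees of $C$ lie outside $\{A,C\}$, and $C$ is a contact only of $A$.

The live links form a tree rooted at $A$, and each parent calls each child $T$ times. Define the play by running the root's pattern and expanding every live call into the next iteration of the child's pattern. This gives condition 2 of Definition 5 and the counts in condition 1.

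A server's slot is followed by a send to its parent. A root's slot is followed by a send to $B$. Servers begin by receiving from their parent, and the root begins by calling $B$. In both kinds of pattern, the step after $!Y$, if any, is $?Y$. This gives condition 3.

Put $\tau_0=0$ and $\tau_{2n+1}=T$. Since $1\le\ell<h$, the tick (2) lies strictly between $\tau_b$ and $\tau_{b+1}$. These ticks increase with $\ell$. In a real mode, the $b$th script symbol executes the slot for the $b$th letter of $\sigma$ that lies in $\{A,C\}$. In a void mode, the $i$th $\bullet$ executes the $i$th slot of $A$, and numbers execute no slot. In both cases, the definition of $b$ places all slots in the order $\sigma$. This completes condition 1.

Up to the send after slot $\ell$, the play uses only the ticks of the first $\ell$ slots and the script symbols drawn by the time $\sigma_\ell$ is revealed. This gives condition 4.

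**Obliviousness.** A lifeline's role determines its pattern. It therefore suffices to show that the total weight of each role is independent of $\sigma$.

The lifeline $Z$ can be the server $(Y,D,x)$ in two ways. It may be a timed server, or it may play $C$ in one of the $K-2$ real modes with $A=Y$. With $\mu$ ranging as in (3), the total weight is

$$\sum_\mu\mathrm{weight}(\mu)\lambda^\sigma_{\mu,Z}(x)+(K-2)\varphi^\sigma_{Z,Y}(D,x)=\sum_\mu\mathrm{weight}(\mu)g(x).$$

The lifeline $A$ can be the root $(B,C,u,\tau)$ only in the two modes for $(A,B,C)$. In both, $u$ is independent of $t$, and $\tau$ is taken from $t$ at fixed indices. The total weight is

$$\Pr[(t_{bh})_b=\tau]\,\bigl(\kappa^\sigma_{C,A}(u)+(R-1)\psi^\sigma_{C,A}(u)\bigr)=\Pr[(t_{bh})_b=\tau]\sum_{\sigma'}\kappa^{\sigma'}_{C,A}(u).$$

Neither right-hand side depends on $\sigma$. ∎

### A.5 Proof of Theorem 1

**(1)** Apply Lemma 2 to the director of Lemma 4. All objects involved are finite and effectively given.

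**(2)** Consider the workflow

```
if a@X then { if b@Y then { act X: f; act Y: f } else ε }
       else { if b@Y then ε else ε }
```

Suppose that it has a leak-free implementation. With two lifelines, both views contain the transcript, that is, the message sequences on the two control channels. The word of $X$ is the same for $(a,b)=(\bot,\bot)$ and $(\bot,\top)$. The word of $Y$ is the same for $(\bot,\bot)$ and $(\top,\bot)$. So the transcript has the same law in these three cases.

Choose a transcript of positive probability. Take a final view of $X$ under $(\top,\bot)$ and a final view of $Y$ under $(\bot,\top)$, both with this transcript.

Under $(\top,\top)$, the lifelines have the coins of these two views with positive probability. By induction on the execution, their views then remain prefixes of the chosen ones, since each receives the messages that the other sends in the common transcript. Neither executes $f$, contradicting Definition 3. ∎

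### A.6 Proof of Theorem 2

**(1)** One lifeline draws a coordinator with probabilities $(p_X)$ and announces it. The coordinator runs $P$ sequentially. It executes its own instructions, sends every other instruction to its lifeline, and waits for the outcome or an acknowledgment. Finally it tells everyone to stop. This implements $P$.

If $X$ is not the coordinator, its view is determined by the initial draw and its own word. Hence $\mathrm{leak}_X\le p_X$.

**(2)** Let $\alpha_n$ be an input on which $X$ joins, the loop has $n$ iterations, and all guards `ok` are false. Let $\beta_n$ be an input on which $X$ stays out and the loop has $n$ iterations. For $Z\ne Y$, let $Q_Z$ count the control messages from $Z$ to $Y$. Since channels end empty, $Q_Z$ is visible to both $Z$ and $Y$.

Consider iteration $i$ under $\alpha_n$. By Lemma 1, the evaluation of `more` causally precedes that of `ok`, because flipping it ends the loop. Likewise, `ok` causally precedes the action of $Y$, because flipping it changes $g$ to $f$. There are no user messages, so $Y$ receives a control message between its evaluation and its action. Therefore, almost surely,

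$$\sum_{Z\ne Y}Q_Z\ge n.\tag{6}$$

Fix $\eta>0$. Choose $b$ with $\Pr_{\beta_0}[Q_Z>b]\le\eta$ for all $Z\ne Y$, and take $n>(K-1)b$.

A lifeline $Z\notin\{X,Y\}$ always has the empty word. Thus $\Pr_{\alpha_n}[Q_Z>b]\le\eta+\mathrm{leak}_Z$. The inputs $\alpha_n$ and $\beta_n$ give $Y$ the same word, and $\beta_n$ and $\beta_0$ give $X$ the same word. Thus

$$\Pr_{\alpha_n}[Q_X>b]\le\mathrm{leak}_Y+\mathrm{leak}_X+\eta.$$

By (6), some $Q_Z$ exceeds $b$ almost surely. A union bound gives $1\le\sum_{Z\in\mathscr L}\mathrm{leak}_Z+(K-1)\eta$. Let $\eta$ tend to $0$. ∎

### A.7 Proof of Theorem 3

We use the following theorem of Gurevich; see [12]. An instance consists of equations $l_i=r_i$ and a goal $z=z'$ between nonempty words over a finite alphabet. No algorithm accepts all instances whose goal follows from the equations in every semigroup and rejects all instances whose goal fails in some finite semigroup satisfying the equations.

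**The workflow.** Given an instance, call the pairs $(l_i,r_i)$, the pairs $(r_i,l_i)$, and the pairs $(a,a)$ for letters $a$ its *tiles*. Let `spell(Z,w)` be a sequence of actions of $Z$ named by the letters of $w$. With fresh names for all other actions, take

```
if source@G then {
    act X: on; spell(Y,z); Ping
} else if target@G then {
    act X: off; spell(Y,z');
    while more@Y do { act G: g; act Y: g } exit ε
} else {
    while next@G do {
        G chooses a tile (l,r) by nested conditionals;
        spell(X,l); spell(Y,r)
    } exit ε;
    while more@Y do {
        if ok@X then { act G: f; act Y: f } else { act G: g; act Y: g }
    } exit ε
}
```

We speak of *source*, *target* and *generic* runs.

**Case 1: the goal fails in a finite semigroup.** After adjoining an identity, we have a morphism $\theta$ into a finite monoid with $\theta(l)=\theta(r)$ for every tile and $\theta(z)\ne\theta(z')$.

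The lifeline $G$ sends $X$ and $Y$ their initial actions one at a time, each sequence followed by an end mark. All three track the value under $\theta$ of the spelled word, if any. In a generic run, the two spelled words have the same value.

In the final loop, $Y$ talks to a single partner. This partner is $X$ if the value is $\theta(z)$, and $G$ otherwise. The lifeline $Y$ reports each outcome of `more` and, after $\top$, is told whether to execute $f$ or $g$.

- In a source run, $X$ answers $Y$, and $G$ stops before the loop.
- In a target run, $G$ answers $Y$, and $X$ stops before the loop.
- In a generic run with value $\theta(z)$, the lifeline $X$ answers $Y$ and forwards all outcomes to $G$.
- In any other generic run, $G$ forwards the outcomes between $X$ and $Y$.

All other lifelines stop at once. The programs are deterministic and finite-state, and they implement the workflow. Each local word determines the lifeline's partners and every message it sends or receives. The implementation is therefore leak-free.

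**Case 2: the goal holds in every semigroup satisfying the equations.** There is then a derivation $z=z_0,z_1,\dots,z_k=z'$ that applies one equation per step. Fix an implementation, and let $\epsilon=\max_Z\mathrm{leak}_Z$.

Consider runs whose final loop has $n$ iterations, with all guards `ok` false. Name a generic run by the pair of words spelled by $X$ and $Y$. In the chain

$$\text{source},\ (z_0,z_0),\ (z_0,z_1),\ (z_1,z_1),\ \dots,\ (z_k,z_k),\ \text{target},$$

any two consecutive runs share the word of $X$ or the word of $Y$. Moreover, the word of $X$ in a target run does not depend on $n$.

Define $Q_Z$ as in Section A.6. The law of $Q_X$ in the source run is then within $(2k+3)\epsilon$ of its law in the target run with no iterations. For $Z\notin\{X,Y\}$, the law of $Q_Z$ in the source run is within $\epsilon$ of its law in the source run with no iterations.

Inequality (6) holds for the source run by the same argument as before. Choose $b$ so that, in the two runs with no iterations, each $Q_Z$ exceeds $b$ with probability at most $\eta$. For $n>(K-1)b$, a union bound gives

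$$1\le(2k+3)\epsilon+(K-2)\epsilon+(K-1)\eta.$$

Letting $\eta$ tend to $0$ shows that every implementation has $\epsilon\ge1/(K+2k+1)$.

An algorithm as in the statement would separate the two cases, contradicting Gurevich's theorem. ∎
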